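# The optimal quantum speed-up exponent for label-invariant problems with pairwise conditional queries is four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pairwise quantum conditional oracle $\mathsf{PQCOND}$ of Sardharwalla, Strelchuk and Jozsa tests uniformity with quadratically fewer queries than its classical counterpart $\mathsf{PCOND}$. We determine how large such a speed-up can be for label-invariant problems, i.e. those whose answer is unchanged by permuting the domain. We (a) show that any label-invariant decision problem solvable with $q$ $\mathsf{PQCOND}$ queries is solvable with $O(q^4\log^2 q)$ $\mathsf{PCOND}$ queries, whatever the domain size $N$; and (b) construct, for each $\eta>0$ and infinitely many $N$, a label-invariant property that can be $\epsilon$-tested, for $\epsilon=\Theta((\log\log N)^{-7})$, with $\tilde O(\sqrt{\log N})$ $\mathsf{PQCOND}$ queries on superpositions of pairs, but needs $\Omega((\log N)^{2-\eta})$ $\mathsf{PCOND}$ queries.

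## 1 Introduction

A distribution tester must decide a question about an unknown distribution $D$ from few observations. With ordinary samples, most questions cost a power of the domain size $N$. Conditional samples [8, 10] can be far more informative. This is already true of the $\mathsf{PCOND}$ oracle, which samples either from $D$ or from its restriction to a chosen pair of elements.

Sardharwalla, Strelchuk and Jozsa [13] defined a quantum version, $\mathsf{PQCOND}$, and used amplitude estimation to accelerate four testers from [8]. Their largest gain is quadratic: uniformity can be tested with $\tilde O(1/\epsilon)$ quantum queries, against $\Omega(1/\epsilon^2)$ classical ones. We ask how much more the oracle can give.

### 1.1 Results

We consider problems that do not depend on the names of the elements. Examples include uniformity, equality of two unknown distributions, and threshold questions about entropy or distance from uniformity. Only queries are counted, and a quantum algorithm must work for every oracle that represents its input (see Section 2).

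**A limit on the speed-up.**

**Theorem 1.1.** *Suppose a label-invariant decision problem, on one distribution or on a fixed number of distributions, can be solved with $q\ge2$ $\mathsf{PQCOND}$ queries. Then it can be solved with $O(q^4\log^2q)$ $\mathsf{PCOND}$ queries. The implied constant depends only on the number of distributions.*

**A property that approaches the limit.**

**Theorem 1.2.** *For every $\eta>0$ and infinitely many $N$, there are a label-invariant property $\mathcal P$ of distributions over $[N]$ and an $\epsilon=\Theta((\log\log N)^{-7})$ such that $\epsilon$-testing $\mathcal P$*

- *can be done with $\tilde O(\sqrt{\log N})$ $\mathsf{PQCOND}$ queries; and*
- *requires $\Omega((\log N)^{2-\eta})$ $\mathsf{PCOND}$ queries.*

Thus no smaller exponent can replace $4$ in Theorem 1.1. The quantum tester queries pairs in superposition, as the definition in [13] allows. Throughout, $\tilde O(f)$ hides powers of $\log f$.

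| Access models | Speed-up exponent attained | Upper limit |
|---|---|---|
| Quantum and classical sampling | $2$ [7] | $2$ [12] |
| $\mathsf{PQCOND}$ and $\mathsf{PCOND}$, earlier work | $2$ [13] | none known to us |
| $\mathsf{PQCOND}$ and $\mathsf{PCOND}$ *[this work]* | any constant below $4$ | $4$ |

*Table 1: Speed-ups for label-invariant problems, ignoring logarithmic factors.*

### 1.2 Motivation

**Symmetry limits speed-ups.** In the ordinary query model, Aaronson and Ambainis [1] proved that symmetric problems have at most polynomial speed-ups. Chailloux [9] obtained a cubic bound for permutation-invariant functions, and Huang, Li, Ye and Zheng [12] a quadratic one; see also [16]. Tang, Wright and Zhandry [15] give a quadratic simulation of state-preparation oracles.

A $\mathsf{PQCOND}$ oracle combines a sampling table with a biased coin for each pair, and a classical algorithm must pay to learn these biases. We reduce to $O(q^2)$ elements, whose pairwise biases are needed to precision about $1/q$. Estimating them separately would cost $q^6$. We reach $q^4$ by using the fact that they all come from one list of weights.

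**Going beyond a quadratic gain.** Our property stores $n$ bits, each in a weight ratio of order $n$. Reading a bit costs about $n$ classical queries or $\sqrt n$ quantum queries. Since names carry no information, the pair that holds a given bit must first be found. We write a search tree into the distribution, so that this takes a further $\tilde O(\sqrt n)$ quantum queries. The costs of finding and reading add rather than multiply. We then ask a Forrelation question [2, 4], which needs $O(1)$ quantum reads but almost $n$ classical ones.

Combining Forrelation with a quadratically faster subroutine is an idea of Aaronson, Ben-David and Kothari [3]. Distributions built from layers of widely separated weights come from Section 5.2 of [8].

### 1.3 Outline

Section 2 fixes the model. Section 3 gives two tools, from which Section 4 derives Theorem 1.1. Section 5 proves Theorem 1.2. Two longer proofs are in the Appendix.

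## 2 Preliminaries and Notation

Let $[N]=\{1,\dots,N\}$, with $N\ge3$. All distributions have rational probabilities, as the quantum oracle requires, and $|D-D'|$ is the $L_1$ distance. We write $D_S$ for $D$ conditioned on $S$. Following [10], $D_S$ is uniform on $S$ if $D(S)=0$. A *query set* is a pair or the whole domain.

**Definition 2.1 (Pairwise oracles [8, 13]).** Given a query set $S$, $\mathsf{PCOND}_D$ returns an independent sample from $D_S$.

A $\mathsf{PQCOND}_D$ oracle consists of an integer $T$ and, for each query set $S$, a table $O(S,\cdot):[T]\to[N]$ in which each $x$ occurs $T\,D_S(x)$ times. A query applies
$$|S\rangle|t\rangle|b\rangle\mapsto|S\rangle|t\rangle|b+O(S,t)\bmod N\rangle .$$
We call $t$ the *seed*.

A quantum algorithm is told $T$. It must succeed with probability at least $2/3$ for every valid $T$ and $O$, with a query bound independent of $T$. An inverse or controlled query can be made with one ordinary query, and a query on a uniformly random seed simulates $\mathsf{PCOND}$.

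**Definition 2.2 (Label invariance).** A decision problem is a pair of disjoint sets of distributions, to be accepted and rejected respectively. It is *label-invariant* if both sets are closed under permutations of $[N]$. For several distributions, the same permutation acts on all of them. To *$\epsilon$-test* a property $\mathcal P$ is to accept its members and reject distributions at distance at least $\epsilon$ from every member.

We use three standard facts.

**Fact 2.3 (Hybrid argument [6]).** *If fixed tables are modified at random, with each entry changing with probability at most $\xi$, then the acceptance probability of a $q$-query algorithm changes by at most $2q\sqrt\xi$ in expectation.*

**Fact 2.4 (Amplitude amplification [7]).** *Suppose a classical procedure makes $c$ $\mathsf{PCOND}$ queries, and returns an element with probability $p$, failing otherwise. Given $p_0$ and $n$, a quantum procedure with $O(c\,p_0^{-1/2}\log n)$ queries either fails or returns an element distributed exactly as the classical output conditioned on success. Its failure probability depends only on $p,p_0,n$, and is at most $1/n$ if $p\ge p_0$.*

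**Fact 2.5 (Amplitude estimation [7]; cf. Theorem 3.5 of [13]).** *With $O(\sqrt n\log n)$ queries one obtains an estimate of $p=D_{\{x,y\}}(y)$ whose law depends only on $p$ and $n$. If $p\ge1/(3n)$, the relative error is at most $1/10$ with probability at least $1-1/n$.*

## 3 Tools for classical simulation

### 3.1 Replacing a table by a sample

A general query to a table $g\in\Sigma^L$ reads a position $t$ from a register and applies a unitary $G_{g(t)}$ to the remaining workspace.

**Lemma 3.1.** *Let $\mathcal A$ make $q$ queries to $g\in\Sigma^L$, and let $r\ge4q$. There is a quantum process $\mathcal A'$, whose input is a multiset $Y$ of $\min(r,L)$ symbols, with the following properties.*

1. *It is obtained from $\mathcal A$ by adding a private register, initialised from $Y$, and replacing the queries to $g$. Each replacement exposes a symbol $\sigma$ from the private register, applies $G_\sigma$, and reabsorbs the symbol. Only symbols of $Y$ are exposed. The replacements do not depend on the other operations of $\mathcal A$.*
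2. *For any string $g_0$, let $g$ be a uniformly random rearrangement of $g_0$, and let $Y$ be drawn from $g_0$ without replacement. Then the average acceptance probabilities of $\mathcal A$ and $\mathcal A'$ differ by at most $4q/\sqrt r$.*

*Remark:* The quadratic sample size is that of [12], and we claim no novelty for it. We need a form that leaves other oracles in place, so Appendix A gives a direct proof.

### 3.2 The AllPairs algorithm

Define $\theta(x,y)\in[0,\pi/2]$ by $\sin^2\theta(x,y)=D_{\{x,y\}}(x)$, and put $\theta(x,x)=\pi/4$.

From $m$ queries to a pair, the empirical angle has error greater than $\gamma$ with probability at most $2e^{-m\gamma^2}$. This is the Chernoff bound, because two coins whose angles differ by $\gamma$ have relative entropy at least $-2\ln\cos\gamma\ge\gamma^2$.

> **Algorithm 1: AllPairs$(S,\gamma)$**
>
> **Input:** $\mathsf{PCOND}$ access to $D$, a set $S$ of $s\ge2$ elements, and $\gamma\in(0,1/2)$. Set $\gamma'=c\gamma$ for a small constant $c$, and $\ell=2\lceil\log_2(1/\gamma')\rceil$.
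>
> 1. Estimate every angle in $S$ to within $0.1$. Call a pair *close* if its estimate is within $0.3$ of $\pi/4$.
> 2. Choose a maximal set of *pivots*, no two of them close, and sort it using these estimates. Assign to each non-pivot $x$ a close pivot $p(x)$. For a pivot, put $p(x)=x$.
> 3. Estimate to within $\gamma'$ each $\theta(x,p(x))$, and each angle between pivots at most $\ell$ places apart. For more distant pivots use $0$ or $\pi/2$, according to their order.
> 4. Obtain $\hat\theta(x,y)$ by substituting the estimates into
> $$\tan\theta(x,y)=\tan\theta(x,p(x))\,\tan\theta(p(x),p(y))\,\tan\theta(p(y),y).$$

**Lemma 3.2.** *With probability at least $0.99$, AllPairs returns every angle in $S$ to within $\gamma$. It uses $O\big(s^2\log s+s\gamma^{-2}\log(1/\gamma)\log(s/\gamma)\big)$ queries.*

*Proof.* Zero weights are the limit of a common small positive weight, so by continuity we may assume that all weights are positive.

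Use $O(\log s)$ queries for each pair in Step 1, and $O(\gamma^{-2}\log(s/\gamma))$ for each of the $O(s\ell)$ pairs in Step 3. All these estimates are then accurate with probability at least $0.995$. Assume that they are.

The angle between distinct pivots differs from $\pi/4$ by more than $0.2$. Their order is therefore found correctly, and their weights differ by a factor greater than $2$. For pivots more than $\ell$ places apart, the assigned angle is thus within $2^{-\ell/2}\le\gamma'$ of the truth.

Step 4 computes the argument of the vector
$$(\cos\alpha\cos\theta\cos\alpha',\ \sin\alpha\sin\theta\sin\alpha'),$$
where $\theta\in[0,\pi/2]$ and $\alpha,\alpha'\in[\pi/4-0.5,\pi/4+0.5]$. This vector is bounded away from zero, so its argument is a Lipschitz function of the three angles. The final error is $O(\gamma')$, which is less than $\gamma$ for small $c$. ∎

## 4 Classical simulation of PQCOND algorithms

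We now prove Theorem 1.1. Let $\mathcal A$ be the quantum algorithm. The function $\phi$ below is constructed in the proof, and does not depend on $D$.

> **Algorithm 2: Simulate$(\mathcal A)$**
>
> **Input:** $\mathsf{PCOND}$ access to $D$. Set $r=(2000q)^2$ and $\gamma=1/(400q)$.
>
> 1. Draw $x_1,\dots,x_r$ from $D$, and let $X$ be the set of elements drawn.
> 2. Choose a uniformly random $Y\subseteq[N]\setminus X$ of size $\min(r,N-|X|)$.
> 3. Set $\hat\theta=\text{AllPairs}(X\cup Y,\gamma)$.
> 4. Accept with probability $\phi(x_1,\dots,x_r,Y,\hat\theta)$.

*Proof of Theorem 1.1.* By Lemma 3.2, the algorithm makes $O(q^4\log^2q)$ queries.

Fix $D$ satisfying the promise. Let $T\to\infty$ through the factorials, so that oracles for $D$ eventually exist. Choose a uniformly random bijection $g:[N]\to[N]$, viewed as a map from *names* to *elements*. Build a random oracle for $D\circ g$ as follows.

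- The whole-domain table is a uniformly random arrangement in which each name $a$ occurs $T\,D(g(a))$ times.
- For elements $x<y$, let $\beta_{xy}\in\{0,1\}^T$ be uniformly random with $T\sin^2\theta(x,y)$ ones. A one means that $x$ wins, and a zero that $y$ wins. On the pair $\{a,b\}$ and seed $t$, the oracle returns the name of the winner between $g(a)$ and $g(b)$ at position $t$.

By label invariance, $\mathcal A$ gives the correct answer for $D$ with probability at least $2/3$. We alter this experiment in four stages.

*Stage 1: independent bits.* Give each $\beta_{xy}$ independent entries with mean $\sin^2\theta(x,y)$. The original law is recovered by flipping a uniformly random set of surplus symbols. Given the independent strings, the largest probability that a particular entry is flipped tends to zero in probability, by the law of large numbers. By Fact 2.3, this stage changes the acceptance probability by $o(1)$.

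*Stage 2: the whole-domain table.* Split each query into a controlled whole-domain query and a controlled pair query. For fixed $g$ and $\beta$, apply Lemma 3.1 to the whole-domain table. Then replace sampling without replacement by sampling with replacement. The error is at most $4q/\sqrt r+r^2/T$.

The process now receives the names $g^{-1}(x_1),\dots,g^{-1}(x_r)$ of independent samples from $D$, and makes only pair queries.

*Stage 3: the remaining names.* Condition on these samples and their names. The rest of $g$ is a uniformly random arrangement of $[N]\setminus X$.

Implement a query on $\{a,b\}$ by writing $g(a)$ and $g(b)$ into fresh registers, reading the relevant bit of $\beta$, adding the winner's name to the output, and uncomputing. This uses four queries to $g$ and two to $\beta$. The names of elements of $X$ are translated without consulting the table. If the two fresh registers agree, the bit queries do nothing.

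For fixed $\beta$, apply Lemma 3.1 to the rest of $g$. The error is at most $16q/\sqrt r$, and the sample is distributed as $Y$ in Step 2. By part 1 of the lemma, the fresh registers receive only elements of $X\cup Y$. Hence $\beta_{xy}$ is queried only for $x,y\in X\cup Y$.

Average the acceptance probability over $\beta$ and over the names of $X$. The result is a function
$$\phi_T(x_1,\dots,x_r,Y,\theta)\in[0,1]$$
that involves only the angles within $X\cup Y$. It is defined for arbitrary values of these angles, and has no other dependence on $D$.

*Stage 4: approximate angles.* Purify a bit of angle $\theta$ as $R_\theta|0\rangle$, where $R_\theta$ is rotation by $\theta$. Change basis so that all these qubits start in $|0\rangle$. A bit query then acts on the addressed qubit and the output as $R_\theta^\dagger\,\mathrm{CNOT}\,R_\theta$.

Changing every angle by at most $\gamma$ changes this block-diagonal operator by at most $2\gamma$ in norm (compare [5]). There are $2q$ bit queries, so $\phi_T$ changes by at most $4q\gamma$.

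Including the failure probability of AllPairs, Algorithm 2 with $\phi=\phi_T$ matches the original acceptance probability to within
$$\frac{20q}{\sqrt r}+4q\gamma+0.01+o(1)=0.03+o(1).$$
Steps 1–3 have finitely many possible outcomes and do not involve $T$. Some subsequence of the $\phi_T$ therefore converges on all these outcomes. Take $\phi$ to be its limit. For every promised $D$ the error is at most $1/3+0.03$, and a constant number of repetitions reduces it below $1/3$.

For several distributions, use a common $g$. Apply Stage 2 to each whole-domain table, let $X$ contain all the samples, and run AllPairs for each distribution. Only the constants change. ∎

*Remark:* Classical lower bounds now transfer to $\mathsf{PQCOND}$. For example, the $\Omega(\sqrt{\log N/\log\log N})$ bound in Section 5.2 of [8] also applies to testing equality of two unknown distributions. That task therefore needs $(\log N)^{1/8-o(1)}$ $\mathsf{PQCOND}$ queries for small constant $\epsilon$.

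## 5 A property with a nearly quartic speed-up

Fix a power of two $k\ge2$ with $1/k<\eta$. Let $h\to\infty$, and put
$$\delta=2^{-5k},\qquad n=2^h,\qquad n_0=n/k,\qquad \epsilon=h^{-7},\qquad N=n^{2n+10}.$$
Constants may depend on $k$, and $C$ denotes a sufficiently large constant. Note that $n=\Theta(\log N/\log\log N)$.

Split $z\in[-1,1]^n$ into $k$ blocks of length $n_0$, and let $Z_1,\dots,Z_k$ be the corresponding diagonal matrices. Let $H$ be the normalised Hadamard matrix and $u$ the uniform unit vector. Define
$$\operatorname{forr}(z)=u^{\mathsf T}Z_1HZ_2\cdots HZ_ku\in[-1,1].$$

**Theorem 5.1 (Bansal and Sinha [4, Section 3]).** *There are a constant $c_k>0$ and a distribution $p_1$ on $\{\pm1\}^n$ under which $\operatorname{forr}(z)\ge\delta$ with probability at least $c_k$, such that any randomised decision tree distinguishing $p_1$ from the uniform distribution with constant advantage has depth $\Omega((n/\log n)^{1-1/k})$.*

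A separation of the same strength was proved independently in [14].

### 5.1 Storing a string in a distribution

Number the nodes of a complete binary tree $1,\dots,2n-1$ from left to right. A node $v$ has *height* $j$ if it is an odd multiple of $2^j$. Its subtree is then the set of integers in $(v-2^j,v+2^j)$. The root is $n$, and the $i$-th leaf is $2i-1$.

For $z\in\{\pm1\}^n$, put $z(v)=z_i$ if $v=2i-1$, and $z(v)=0$ if $v$ is even. For $v$ of height $j$, define
$$m_v=\frac{2^j}{n(h+1)},\qquad w_v=\frac{2^{z(v)}}{(h+1)\,n^{v+6}}.$$

The distribution $D_z$, on $N-1$ elements, has one *layer* for each node. Layer $v$ consists of $m_v/w_v=2^{j-z(v)}n^{v+5}$ elements of weight $w_v$. All other elements have weight zero. The following are immediate:

- Each height has total mass $1/(h+1)$.
- The root of a subtree has at least twice the mass of any other node in it.
- Consecutive layers satisfy $w_v/w_{v+1}\in\{n/2,\,2n\}$, and the ratio between the $i$-th leaf and its parent determines $z_i$.
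- Each layer has at least $n^5$ elements, and the support has at most $2n^{2n+6}$.

### 5.2 The Read algorithm

A *duel* between distinct $x$ and $y$ consists of $Ch$ classical queries to $\{x,y\}$. We say that $x$ *beats* $y$ if at least $7/8$ of them return $x$. The duel is a *tie* if neither beats the other, and an element always ties with itself.

For elements of positive weight, except with probability $n^{-2}$, $x$ beats $y$ when $D(x)\ge16D(y)$, and does not when $D(x)\le4D(y)$.

> **Algorithm 3: Read$(i)$**
>
> **Input:** $\mathsf{PQCOND}$ access to any distribution $D$, and $i\in[n]$. Start at $v=n$, with no left guard and no right guard.
>
> 1. For $j=h,h-1,\dots,0$:
>    - (a) Consider the procedure that draws $x$ from $D$, and returns it if the left guard beats $x$ and $x$ beats the right guard. An absent guard imposes no condition. Apply Fact 2.4, with $p_0=1/(2n(h+1))$, to obtain $Ch^2$ independent outputs. If any attempt fails, return $+1$.
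>    - (b) Hold a duel between every two outputs. Let $x_j$ be the earliest output with the most ties.
>    - (c) If $j>0$, move $v$ to the child whose subtree contains $2i-1$. Make $x_j$ the right guard on moving left, and the left guard on moving right.
> 2. Put $(x,y)=(x_0,x_1)$ if the leaf is a left child, and $(x,y)=(x_1,x_0)$ otherwise. If $x=y$, return $+1$.
> 3. Estimate $D_{\{x,y\}}(y)$ using Fact 2.5. Put $s=+1$ if the estimate is below $1/n$, and $s=-1$ otherwise. Return $s$ for a left child and $-s$ for a right child.

Read makes $\tilde O(\sqrt n)$ queries. Let $\zeta_i(D)\in[-1,1]$ be its expected output. By Facts 2.4 and 2.5, this number depends neither on the tables representing $D$ nor on the names of the elements.

The next lemma is proved in Appendix B.

**Lemma 5.2.** *For every $z\in\{\pm1\}^n$ and every $i$, $|\zeta_i(D_z)-z_i|=O(1/h)$. If $|D-D_z|\le8\epsilon$, then $|\zeta_i(D)-z_i|=O(1/h)$ for all but $O(n/h)$ indices $i$.*

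Define the label-invariant quantity $\Phi(D)=\operatorname{forr}(\zeta(D))$.

**Lemma 5.3.**

1. *An algorithm with $\tilde O(\sqrt n)$ queries accepts every $D$ with probability exactly $(1+\Phi(D))/2$.*
2. *$\Phi(D_z)=\operatorname{forr}(z)+o(1)$, uniformly in $z$.*
3. *For a $1-o(1)$ fraction of strings $z$, every $D$ with $|D-D_z|\le8\epsilon$ has $\Phi(D)\le\delta/2+o(1)$.*

*Proof.* (1) Defer the measurements in Read$(i)$ and pad it to a fixed number of queries. This gives a unitary $V_i$ that can be applied controlled on $i$. If $P$ multiplies by the output sign, then $\langle0|V_i^\dagger PV_i|0\rangle=\zeta_i(D)$.

In the product $Z_1H\cdots HZ_k$, replace each diagonal matrix by $\sum_i|i\rangle\langle i|\otimes V_i^\dagger PV_i$, with $i$ ranging over its block and with a fresh workspace. The expectation of the resulting unitary in the state $u\otimes|0\rangle$ is $\Phi(D)$. Apply the Hadamard test.

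(2) Let $\hat Z_t$ be the diagonal matrices of $\zeta=\zeta(D)$. Put $\psi_k=u$ and $\psi_{t-1}=HZ_t\psi_t$. Since $\|\hat Z_t\|\le1$, telescoping gives
$$|\Phi(D)-\operatorname{forr}(z)|\le\sum_{t=1}^k\|(\hat Z_t-Z_t)\psi_t\|_2. \tag{1}$$
For $D=D_z$, each term is $O(1/h)$ by Lemma 5.2.

(3) Let $z$ be uniform. Then $\mathbb E\operatorname{forr}(z)^2=1/n_0$. Given $\psi_t$, each coordinate of $\psi_{t-1}$ is a weighted sum of independent signs with variance $1/n_0$. Hence $\mathbb E\|\psi_t\|_4^4\le3/n_0$ for every $t$. By Markov's inequality, a $1-o(1)$ fraction of strings satisfy
$$|\operatorname{forr}(z)|\le\delta/2\qquad\text{and}\qquad\|\psi_t\|_4^4\le\sqrt h/n_0\quad\text{for all }t.$$
Lemma 5.2 gives $\|\zeta-z\|_4^4=O(n/h)$. For these strings, each term of (1) is at most $\|\zeta-z\|_4\|\psi_t\|_4=O(h^{-1/8})$. ∎

### 5.3 Defining and testing the property

A threshold on $\Phi$ alone might not be testable, because a distribution just below the threshold could be far from all those above it. We avoid this by adding a term that can always be increased at small cost.

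Let $\operatorname{top}(D)=\max_xD(x)$. If $1/2<\operatorname{top}(D)<1$, let $D^-$ be $D$ conditioned on the $N-1$ elements other than its heaviest, and put
$$F(D)=\operatorname{top}(D)+\tfrac1{10}\Phi(D^-).$$
Otherwise put $F(D)=\operatorname{top}(D)$. The label-invariant property is
$$\mathcal P=\{D:F(D)\ge\tau\},\qquad\tau=\tfrac34+\tfrac{3}{40}\delta .$$

> **Algorithm 4: Test$(D)$**
>
> **Input:** $\mathsf{PQCOND}$ access to $D$ over $[N]$.
>
> 1. Draw $C/\epsilon^2$ samples. Let $x^*$ be a most frequent element, and $\hat p$ its frequency. Reject if $\hat p<0.6$, and accept if $\hat p>0.9$.
> 2. Run the algorithm of Lemma 5.3 on $D^-$ a total of $C/\epsilon^2$ times, obtaining an estimate $\hat\Phi$.
> 3. Accept if and only if $\hat p+\hat\Phi/10\ge\tau-\epsilon/10$.

**Lemma 5.4.** *Algorithm 4 can be implemented with $\tilde O(\sqrt n)$ queries, and it $\epsilon$-tests $\mathcal P$.*

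*Proof.* The variances of the empirical frequencies sum to at most $\epsilon^2/C$. All the frequencies are therefore accurate to within $\epsilon/20$ with probability at least $0.9$. Assume that they are.

Since $|\Phi|\le1$, Step 1 accepts only members of $\mathcal P$ and rejects only non-members. If it does neither, then $x^*$ is the heaviest element and $1/2<\operatorname{top}(D)\le0.95$.

For Step 2 we build an oracle for $D^-$ with seeds $(t_1,\dots,t_l,t')\in[T]^l\times[T!]$, where $l=Ch$. Pair queries use the original table at $t_1$. The whole-domain table returns the first of $O([N],t_1),\dots,O([N],t_l)$ that differs from $x^*$. If there is none, the seed is *exceptional*, and the table returns a fixed element. Each query costs $O(h)$ queries to $D$.

The exceptional seeds have density $\xi\le0.95^l\le n^{-4}$. On the other seeds the output has law exactly $D^-$. Every $T!\,D^-(x)$ is an integer, so the exceptional entries could be refilled with frequencies exactly $D^-$, giving a valid oracle.

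In each run, permute the seeds of the whole-domain table uniformly at random. Conditioned on the permuted valid table, each entry is exceptional with probability $\xi$. By Fact 2.3, the run accepts with probability $(1+\Phi(D^-))/2+O(1/n)$.

Thus $|\hat\Phi-\Phi(D^-)|\le\epsilon/2$ with probability at least $0.9$. In that case Step 3 estimates $F(D)$ to within $\epsilon/10$, and we have the following.

- If $D\in\mathcal P$, the algorithm accepts.
- If the algorithm accepts, then $F(D)\ge\tau-\epsilon/5$. Increase $D(x^*)$ by $\epsilon/5$ and scale down the other weights. This leaves $D^-$ unchanged, so it produces a member of $\mathcal P$ at distance $2\epsilon/5<\epsilon$ from $D$.

The total error probability is at most $0.2$. Since $1/\epsilon=h^7$, the cost is $\tilde O(\sqrt n)$. ∎

### 5.4 The classical lower bound

**Lemma 5.5.** *Every $\mathsf{PCOND}$ algorithm that $\epsilon$-tests $\mathcal P$ makes $\Omega\big(n\,(n/\log n)^{1-1/k}\big)$ queries.*

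*Proof.* Let $D_z^+$ give weight $3/4$ to a new element $x^*$ and equal $D_z/4$ elsewhere. If $\operatorname{forr}(z)\ge\delta$, then Lemma 5.3(2) gives
$$F(D_z^+)\ge\tfrac34+\tfrac{\delta}{10}-o(1)>\tau,$$
so $D_z^+\in\mathcal P$.

Now let $z$ be as in Lemma 5.3(3), and suppose $|D-D_z^+|<\epsilon$. Then $x^*$ is the heaviest element of $D$, and $|D^--D_z|\le8\epsilon$. Hence
$$F(D)\le\tfrac34+\tfrac{\delta}{20}+o(1)<\tau .$$
So $D_z^+$ is $\epsilon$-far from $\mathcal P$ for a $1-o(1)$ fraction of strings.

Take a classical tester and reduce its error to $\alpha=c_k/10$ by a constant number of repetitions. Suppose it then makes $Q$ queries. We may assume $Q\le n^2$.

Run it on a uniformly random relabelling of $D_z^+$, revealing the relabelling only as needed. Consider two events:

- A whole-domain sample hits a layer element that has already been revealed. This has probability $O(Q^2/n^5)=o(1)$.
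- A name first introduced by the tester has positive weight. This has probability $O(Qn^{2n+6}/N)=o(1)$.

Outside these events, the interaction can be coupled to the following simulation.

A whole-domain query chooses $x^*$ with probability $3/4$, and layer $v$ with probability $m_v/4$. A layer sample receives a fresh uniform name, and its layer is recorded. The element $x^*$ receives a fresh uniform name on its first appearance and keeps it. Names introduced by the tester have weight zero. None of this involves $z$.

A pair within one layer, or a pair containing a zero weight, can also be answered without $z$. For any other pair we know which element is lighter. It is returned with some probability $p\le2/n$, determined by at most two bits of $z$. With probability $1-2/n$, we return the heavier element immediately. Otherwise we query those bits, and return the lighter element with probability $np/2$.

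For every $z$, this simulation queries at most $4Q/n$ bits in expectation. Rejecting once it exceeds $4Q/(\alpha n)$ bit queries changes its acceptance probability by at most $\alpha$.

The resulting decision tree accepts with probability at least $c_k-2\alpha-o(1)$ under $p_1$, and at most $\alpha+o(1)$ under the uniform distribution. Theorem 5.1 now gives $Q/n=\Omega((n/\log n)^{1-1/k})$. ∎

Since $n=\Theta(\log N/\log\log N)$, $h=\Theta(\log\log N)$ and $1/k<\eta$, Lemmas 5.4 and 5.5 prove Theorem 1.2.

## 6 Discussion

Theorem 1.1 fails without a symmetry assumption. Give elements $2i-1$ and $2i$ the weights $(3\pm z_i)/(6n)$. A pair query then yields a sign with mean $z_i/3$, so the circuit of Lemma 5.3 estimates $\operatorname{forr}(z)$ to constant accuracy with $O(1)$ quantum queries. A classical query can be answered from two bits of $z$, so Theorem 5.1 forces $\Omega((n/\log n)^{1-1/k})$ of them.

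Several questions remain. The distance parameter in Theorem 1.2 tends slowly to zero, because each level of the tree has only a small share of the mass. We do not know whether the exponent is still four for fixed $\epsilon$. Our property was designed for the separation, and it would be interesting to find a standard statistical task with a super-quadratic gain. Finally, the algorithms of [13] choose their pairs classically, and we leave open the optimal exponent under that restriction.

## Appendix

### A Proof of Lemma 3.1

If $L\le r$, the process stores a random arrangement of $Y$ and answers exactly. So let $m=L-r>0$. The embedding $J_\lambda$ used below is familiar from de Finetti theorems [11].

**The true oracle.** Let $E=\mathbb C^\Sigma$, adding unused symbols so that $d=\dim E\ge L$. For a multiset $Y$, write $|Y\rangle$ for the normalised sum of its distinct arrangements. We purify the random table as $|g_0\rangle\in\operatorname{Sym}^LE$.

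Schur–Weyl duality gives
$$E^{\otimes L}=\bigoplus_{\lambda\vdash L}V_\lambda\otimes W_\lambda ,$$
where $W_\lambda$ is the irreducible representation of $U(d)$ with highest weight $\lambda$. The *depth* of $\lambda$ is the number of boxes below its first row. Write $\mu\prec\lambda$ if $\mu$ is obtained by removing one box.

By Pieri's rule there are equivariant isometries $C_{\mu\lambda}:W_\lambda\to W_\mu\otimes E$. For fixed $\mu$, their ranges form an orthogonal decomposition of $W_\mu\otimes E$.

Let $F_t$ move the $t$-th tensor factor to the end. By Schur's lemma,
$$F_t=\sum_{\mu\prec\lambda}B^t_{\mu\lambda}\otimes C_{\mu\lambda},$$
where, for fixed $\lambda$, the $B^t_{\mu\lambda}$ are the blocks of a unitary $V_\lambda\to\bigoplus_{\mu\prec\lambda}V_\mu$.

A query at $t$ is $U_t=F_t^\dagger GF_t$, where $G=\sum_\sigma|\sigma\rangle\langle\sigma|\otimes G_\sigma$ acts on the last factor and the workspace. The initial depth is zero, and a query raises it by at most one.

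**The simulated oracle.** For a diagram of depth at most $q$, a bar denotes removal of $m$ boxes from the first row. Define the private register and the exposing map by
$$\mathcal K=\bigoplus_{\operatorname{depth}\lambda\le q}V_\lambda\otimes W_{\bar\lambda},\qquad \bar F_t=\sum_{\mu\prec\lambda}B^t_{\mu\lambda}\otimes C_{\bar\mu\bar\lambda}.$$
We have $\bar\mu_1\ge r-1-q>q\ge\mu_2$, so boxes can be added to the same rows of $\mu$ and $\bar\mu$. It follows that $\bar F_t$ is an isometry. Its range contains $V_\mu\otimes W_{\bar\mu}\otimes E$ whenever $\mu$ has depth less than $q$.

Hence $\bar U_t=\bar F_t^\dagger G\bar F_t$ is an isometry on depths below $q$, and raises the depth by at most one. The process $\mathcal A'$ starts $\mathcal K$ in $|Y\rangle\in W_{(r)}$ and uses $\bar U_t$ for its queries.

All these maps commute with the diagonal subgroup of $U(d)$, so the weight of the state remains $Y$. The weights of $W_{\bar\mu}$ have non-negative entries. Therefore any exposed symbol belongs to $Y$, which proves part 1.

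**Comparing the two.** Let $\omega_\lambda$ be a unit highest-weight vector of $W_\lambda$. There is an equivariant isometry
$$J_\lambda:W_\lambda\to W_{\bar\lambda}\otimes\operatorname{Sym}^mE,\qquad\omega_\lambda\mapsto\omega_{\bar\lambda}\otimes|1\rangle^{\otimes m}.$$
We suppress identity maps and the order of tensor factors. We claim that, for a suitable choice of the phase of each $C_{\bar\mu\bar\lambda}$,
$$\Delta_{\mu\lambda}:=J_\mu C_{\mu\lambda}-C_{\bar\mu\bar\lambda}J_\lambda\quad\text{satisfies}\quad\|\Delta_{\mu\lambda}\|^2\le4/r. \tag{2}$$
Since $\Delta_{\mu\lambda}$ is equivariant, it suffices to evaluate it on $\omega_\lambda$. Suppose the box of $\lambda/\mu$ lies in row $j$. If $j=1$, both terms give the product of highest-weight vectors up to a phase, and we can make them equal.

Let $j\ge2$, and write
$$v=C_{\bar\mu\bar\lambda}\,\omega_{\bar\lambda}=\sum_iv_i\otimes|i\rangle .$$
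Let $e_{ab}$ denote the standard generators of $\mathfrak{gl}_d$. For $i\ge2$, the highest-weight condition $e_{1i}v=0$ gives $e_{1i}v_1=-v_i$.

The operator $\sum_{a,b}e_{ab}\otimes e_{ba}$ acts on $v$ by the content $\lambda_j-j$ of the added box. Taking the coefficient of $|1\rangle$ gives $\sum_ie_{i1}v_i=(\lambda_j-j)v_1$. The inner product with $v_1$ then yields
$$(\bar\lambda_1-1)\|v_1\|^2-(1-\|v_1\|^2)=(\lambda_j-j)\|v_1\|^2 .$$
Hence
$$\|v_1\|^2=\frac1{\bar\lambda_1-\lambda_j+j}\le\frac1{r-2q}\le\frac2r .$$

For $i\ge2$, the weight of $v_i$ has first coordinate $\bar\mu_1$. So $v_i$ is obtained from $\omega_{\bar\mu}$ by a polynomial in the lowering operators $e_{ba}$ with $b>a\ge2$. These operators annihilate $|1\rangle^{\otimes m}$, and thus $v_i\otimes|1\rangle^{\otimes m}\in J_\mu W_\mu$.

Project $v\otimes|1\rangle^{\otimes m}$ onto $J_\mu W_\mu\otimes E$. By the last paragraph, the projection has squared norm at least $1-2/r$. It is a highest-weight vector of weight $\lambda$, so it equals $c\,J_\mu C_{\mu\lambda}\omega_\lambda$ for a scalar $c$. Choose the phase so that $c\ge0$. Then
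$$\|\Delta_{\mu\lambda}\omega_\lambda\|^2=2-2c\le2(1-c^2)\le4/r,$$
which proves (2).

Let $J$ denote the direct sum of the maps $J_\lambda$, or of the maps $J_\mu$, as appropriate. Then
$$JF_t-\bar F_tJ=\sum_{\mu\prec\lambda} B^t_{\mu\lambda}\otimes\Delta_{\mu\lambda}.$$
Schur's lemma gives $\Delta_{\mu\lambda'}^\dagger\Delta_{\mu\lambda}=0$ for $\lambda'\ne\lambda$, and $\sum_\mu (B^t_{\mu\lambda})^\dagger B^t_{\mu\lambda}=1$. So this operator has norm at most $2/\sqrt r$ on depths up to $q$.

Let $\psi$ be a unit vector of depth below $q$. Since $G$ commutes with $J$,
$$\bar F_t(JU_t-\bar U_tJ)\psi=(\bar F_tJ-JF_t)U_t\psi+G(JF_t-\bar F_tJ)\psi .$$
As $\bar F_t$ is an isometry, $\|(JU_t-\bar U_tJ)\psi\|\le4/\sqrt r$. The same bound holds when $t$ is in superposition.

Summing over the queries, the true process started from $|g_0\rangle$ and the simulated process started from $J|g_0\rangle$ have acceptance probabilities within $4q/\sqrt r$. Finally,
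$$J|g_0\rangle=\sum_Y\sqrt{\mathbb P[Y]}\;|Y\rangle\,|g_0\setminus Y\rangle ,$$
where $\mathbb P[Y]$ is the probability of drawing $Y$ without replacement. The second factor is never touched, and tracing it out leaves the random input of $\mathcal A'$. ∎

### B Proof of Lemma 5.2

Let $|D-D_z|\le8\epsilon$. Call $x$ *faithful* if $|D(x)-D_z(x)|\le D_z(x)/10$. The set $B$ of unfaithful elements satisfies $D_z(B)\le80\epsilon$ and $D(B)\le88\epsilon$.

Put $w_0=\infty$ and $w_{2n}=0$. For a node $v$ of height $j$, let $B_v$ consist of those $x\in B$ that lie in a layer of the subtree of $v$, or satisfy
$$w_{v+2^j}<D(x)<w_{v-2^j}.$$
Set $b_v=D_z(B_v)+D(B_v)$, and call $v$ *spoiled* if $b_v>m_v/h^4$.

An element belongs to at most two sets $B_v$ at each height, so the $b_v$ at one height sum to $O(\epsilon)$. The subtree of $v$ contains a fraction $(h+1)m_v$ of the leaves. Summing over the $h+1$ heights, the fraction of leaves whose path from the root contains a spoiled node is $O(h^6\epsilon)=O(1/h)$. If $D=D_z$, no node is spoiled.

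It remains to show that Read$(i)$ errs with probability $O(1/h)$ when its path contains no spoiled node. We maintain the following invariant: at a node $v$ of height $j$, the guards are faithful elements of layers $v-2^j$ and $v+2^j$, a guard being absent when its index is $0$ or $2n$. This holds at the root.

**The draws.** Call an element *good* if it is faithful and lies in a layer of the subtree of $v$. A good element passes the guards with probability at least $1-2n^{-2}$.

Any element of positive weight that is neither good nor in $B_v$ is too heavy to be beaten by the left guard, or too light to beat the right guard. Indeed, the relevant weight ratio is at most $11/9$. Such an element passes with probability at most $n^{-2}$.

The probability of drawing and passing a faithful element of layer $v$ is at least
$$0.9\,(m_v-b_v)(1-2n^{-2})\ge0.88\,m_v\ge p_0 .$$
Each application of Fact 2.4 therefore succeeds with probability at least $1-1/n$. Its output is good except with probability $O((b_v+n^{-2})/m_v)=O(h^{-4})$. So all $Ch^2$ outputs are good except with probability $O(h^{-2})$.

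**The vote.** Condition on all outputs being good. They remain independent. The faithful elements of any other layer in the subtree have mass at most $0.55\,m_v$, and all good elements together have mass at most $1.1(h+1)m_v$.

Thus an output lies in layer $v$ with some probability $\rho\ge0.8/(h+1)$, and in any given other layer with probability at most $5\rho/8$. By a Chernoff bound and a union bound over the layers, layer $v$ is strictly the most frequent except with probability $2n\,e^{-\Omega(Ch)}\le1/n$.

Except with probability $O(h^4/n^2)$, two outputs tie exactly when they lie in the same layer. Then $x_j$ is a faithful element of layer $v$, and the invariant is preserved. The total failure probability over all heights is $O(1/h)$.

**The bit.** In Step 3, $x$ and $y$ are faithful elements of consecutive layers, with $x$ the heavier. There are two cases for large $n$.

- If their ratio under $D_z$ is $2n$, then $1/(3n)\le D_{\{x,y\}}(y)\le0.62/n$.
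- If their ratio is $n/2$, then $D_{\{x,y\}}(y)\ge1.5/n$.

By Fact 2.5, except with probability $1/n$, we have $s=+1$ exactly in the first case. The ratio equals $n2^{z_i}$ for a left child and $n2^{-z_i}$ for a right child, so the output is $z_i$. ∎
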